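\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Remark}{\medskip\noindent{\sc Remark:}\ }
\newcommand{\eps}{\varepsilon}
\newcommand{\Tor}{\mathbb T}
\newcommand{\Pol}{\mathcal P}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf The limits of Frobenius-optimal weights as preconditioners
for trigonometric approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weights for trigonometric least squares approximation are often chosen to
bring the Toeplitz normal matrix close to the identity in the Frobenius norm,
as a substitute for minimizing its condition number. We study how far this
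substitution can be trusted. Suppose that some nonnegative weights achieve
spectral error $\eps$ at degree $M$. In $d\ge2$ variables the smallest $\eps$
for which the Frobenius-optimal matrix can be singular has order $M^{-d/2}$,
and we determine it asymptotically up to a factor $\sqrt2$. In one variable
the order is $M^{-1/2}$ if the weights may have either sign. For nonnegative
weights we construct singular examples with $\eps=O(M^{-1/3})$ for infinitely
many $M$. In one variable, however, nonnegativity protects the lower degrees.
For fixed $0<\theta<1$ and small $\eps$, the worst condition number at degree
$\lfloor\theta M\rfloor$, over all $M$ and all such sampling sets, exceeds one
by a quantity of exact order $1/\sqrt{\log(1/\eps)}$. For signed weights the
matrix can be singular at this degree too.
\end{abstract}

\section{Introduction}

Scattered measurements of a smooth function are commonly fitted by a
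trigonometric polynomial. Let $X=\{x_1,\dots,x_r\}$ be a sampling set in
$\Tor^d=\mathbb R^d/\mathbb Z^d$, and let $\Pol_L$ be the space of
trigonometric polynomials of degree at most $L$ in each variable. Minimizing
$\sum_i|p(x_i)-s_i|^2w_i$ over $p\in\Pol_L$ leads to normal equations with the
(multilevel) Toeplitz matrix
\[
T_L(w)=\Big(\sum_{j=1}^r w_je^{-2\pi i(k-l)\cdot x_j}\Big)_{k,l\in\{-L,\dots,L\}^d}.
\]
Strohmer's Levinson-Galerkin algorithm \cite{Str} passes through the levels
$L=0,1,\dots$ with one set of weights, which serves as a preconditioner. He
uses Voronoi weights, for which condition number estimates are available under
a gap condition \cite{Gro,FGS}. To support this choice he considers in
\cite[Section~3]{Str} the two problems
\begin{align}
&\min_w\ \|I-T_M(w)\|_F, \label{frob}\\
&\min_w\ \cond T_M(w). \label{cond}
\end{align}
Their solutions are very similar in his experiments. In one example they
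reduce a condition number of $33$ to $3.1$ and $2.9$, respectively. He also
points out that \eqref{frob} need not return positive weights. We call a
minimizer $w^+$ of \eqref{frob} over $w\ge0$ {\em Frobenius weights}, and a
minimizer $w^\pm$ over all real $w$ {\em signed Frobenius weights}.

Criteria like \eqref{frob} have since become a standard way to compute density
compensation factors, see for instance \cite{SN,KP,Dwo}. For general finite
frames \eqref{frob} is a measure of scalability \cite{CKO}, and Casazza and
Chen \cite{CC} compare it with \eqref{cond}. For Fourier matrices the closest
work is that of Wind-Andersen \cite{Win}. It describes the solution of
\eqref{frob} for infinitesimal perturbations of an exact lattice rule in terms
of aliasing, and sets conditioning aside as a separate question. We know of no
earlier result that decides whether the agreement seen in \cite{Str} can be
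turned into an estimate uniform in the degree.

Our aim is to answer this question under the most favorable hypothesis, namely
that $X$ admits almost perfect weights. Put
\[
\eps_M(X)=\min_{w\ge0}\|I-T_M(w)\|,
\]
where $\|\cdot\|$ is the spectral norm. If $\eps=\eps_M(X)<1$, rescaling the
weights shows that the minimum in \eqref{cond} over $w\ge0$ is
$(1+\eps)/(1-\eps)$, cf.~\cite{CC}.

At level $M$ the answer is negative. In two variables, for example, $T_M(w^+)$
is invertible whenever $\eps_M(X)<1/(M+1)$, but for every $M\ge3$ it is singular
for a set on which {\em equal} weights have spectral error $\sqrt2/M$. In one
variable it can be singular with $\eps_M(X)=O(M^{-1/3})$, for infinitely many
$M$.

At the lower levels a uniform estimate does exist in one variable, and we find
its exact form. If $0<\theta<1$ is fixed and $\eps$ is small, then
\begin{equation}\label{law}
\sup_{M,\,X:\ \eps_M(X)\le\eps}\ \cond T_{\lfloor\theta M\rfloor}(w^+)-1
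\ \asymp\ \frac1{\sqrt{\log(1/\eps)}},
\end{equation}
with constants depending only on $\theta$. Here $w^+$ is computed at level $M$.
This estimate is due entirely to the constraint $w\ge0$: with signed weights
the same matrix can be singular for arbitrarily small $\eps$.

Section~\ref{s:res} gives the optimality conditions and a sufficient condition
for invertibility. Section~\ref{s:line} shows that this condition is nearly
sharp in several variables, and Section~\ref{s:gaps} constructs singular
examples in one variable. We prove \eqref{law} in Section~\ref{s:log} and treat
signed weights in Section~\ref{s:signed}.

We fix some notation. Throughout, $M\ge1$, $n=2M$, $N=2M+1$ and $D=N^d$.
Sampling sets are finite, and weights are identified with measures on them. For
a real measure $\mu$ we write $\hat\mu(k)=\int e^{-2\pi ik\cdot x}d\mu$ and
$T_L(\mu)=(\hat\mu(k-l))$. The quadratic form of this matrix is
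$p\mapsto\int|p|^2d\mu$ on $\Pol_L$, so $T_L(dx)=I$. The norm $\|p\|$ is that of
$L^2$, and $|x|$ is the distance from $x\in\Tor$ to $0$. The constants implied by
$\lesssim$, $\gtrsim$ and $\asymp$ are from now on absolute, unless a subscript
$\theta$ is attached.

\section{Frobenius weights and their residual polynomial}\label{s:res}

The matrices $T_M(w^+)$ and $T_M(w^\pm)$ are the projections of $I$ onto a
closed convex cone and onto a subspace. They are therefore unique, even if the
weights are not, and so are their principal submatrices $T_L$, $L\le M$.

A frequency $k\in\{-n,\dots,n\}^d$ occurs $N_k=\prod_i(N-|k_i|)$ times in $T_M$.
Define
\[
F(x)=\sum_kN_ke^{2\pi ik\cdot x}=\prod_{i=1}^d\frac{\sin^2\pi Nx_i}{\sin^2\pi x_i},
\qquad q_w=F*(dx-w)=D-F*w .
\]
We call $q_w$ the {\em residual polynomial} of $w$. For real measures the
Frobenius inner product satisfies
\begin{equation}\label{inner}
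\langle T_M(\mu),T_M(\nu)\rangle=\int F*\mu\,d\nu,\qquad
\langle I-T_M(w),T_M(\nu)\rangle=\int q_w\,d\nu .
\end{equation}
Since $T_M(\delta_x)=vv^*$ with $\|v\|^2=D$, it follows that
\begin{equation}\label{ray}
q_w(x)/D\ \text{ is a Rayleigh quotient of }\ I-T_M(w).
\end{equation}

\begin{lemma}\label{kkt}
Weights $w\ge0$ are Frobenius weights if and only if $q_w\le0$ on $X$ and
$q_w=0$ on $\supp w$. Real weights $w$ are signed Frobenius weights if and only
if $q_w=0$ on $X$.
\end{lemma}
\begin{proof}
The function $\|I-T_M(w)\|_F^2$ is convex, and by \eqref{inner} its partial
derivatives are $-2q_w(x_i)$.
\end{proof}

\begin{proposition}\label{safe}
Let $d\ge1$, $0\le L\le M$ and $\tau=(1-2L/N)^{d/2}$. If $T_L(w^+)$ is singular,
then
\[
\eps_M(X)\ge\frac{2\tau}{1+\tau}.
\]
For $L=M$ the same is true of $w^\pm$.
\end{proposition}
\begin{proof}
Some nonzero $p\in\Pol_L$ vanishes on $\supp w^+$, and so does every element of
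$p\,\Pol_{M-L}$. Hence $E=I-T_M(w^+)$ has the eigenvalue $1$ at least
$h=(N-2L)^d=\tau^2D$ times. Let $y$ be the Euclidean norm of the other $D-h$
eigenvalues, and let $w^*$ attain $\eps=\eps_M(X)$. Lemma~\ref{kkt} gives
$\langle E,T_M(w^+)\rangle=0$ and $\langle E,T_M(w^*)\rangle\le0$. Therefore
\begin{align*}
h+y^2=\|E\|_F^2&\le\langle E,I-T_M(w^*)\rangle\\
&\le\eps\big(h+y\sqrt{D-h}\big)\le\eps h+y^2+\tfrac14\eps^2(D-h).
\end{align*}
This says $h(2-\eps)^2\le\eps^2D$, which is the claim. For $w^\pm$ and $L=M$ the
argument applies with $h=1$.
\end{proof}

\section{Line-type sampling in several variables}\label{s:line}

The Frobenius norm pays little attention to frequencies near a corner of
$[-n,n]^d$, since these fill few entries of $T_M$. One such frequency is enough
to make the matrix singular. We construct a set on which the error at a corner
frequency can be lowered only by slightly raising the error at a frequency of
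high multiplicity. For $d=2$ the points lie on equally spaced parallel lines.

\begin{theorem}\label{multi}
Let $d\ge2$ and $M/2<L\le M$. Let $\tau$ be as in Proposition~\ref{safe} and
assume that $\sigma=\tau N/\sqrt{2ML}<1/3$. Then there is a sampling set in
$\Tor^d$ on which the equal weights $w_i=1/r$ satisfy $\|I-T_M(w)\|=2\sigma$,
whereas $T_L(w^+)=T_L(w^\pm)$ is singular.
\end{theorem}
\begin{proof}
Put $j=N-2L\le M$, and let $\Lambda$ be the lattice generated by
\[
a=(2L,\dots,2L),\qquad b=(M+1,-j,0,\dots,0),\qquad 2Ne_3,\dots,2Ne_d .
\]
We claim that
\begin{equation}\label{alias}
\Lambda\cap[-n,n]^d=\{0,\pm a,\pm b\}.
\end{equation}
The first two coordinates of an element of $\Lambda$ are $2Lu+(M+1)v$ and
$2Lu-jv$ with integers $u,v$, and we may assume $v\ge0$. Let the element lie in
$[-n,n]^d$. If $v=0$, then $|u|\le1$ because $4L>n$. If $v\ge1$, then $u\ge1$
would make the first coordinate larger than $n$, and $u\le-1$ would make the
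second at most $-N$. So $u=0$, and then $v=1$. In each case the remaining
coordinates exclude any contribution from $2Ne_3,\dots,2Ne_d$. This proves
\eqref{alias}. We also note that
\[
N_a=j^d,\qquad N_b=2MLN^{d-2},\qquad N_b\sigma^2=N_a .
\]

The map $x\mapsto(a\cdot x,b\cdot x,2Nx_3,\dots,2Nx_d)$ is a homomorphism of
$\Tor^d$ onto itself. Its kernel is finite and has annihilator $\Lambda$.
Choose $t_1,t_2\in(0,1/4)$ with $\cos2\pi t_1=\sigma$ and $\cos2\pi t_2=3\sigma$.
Let $X_1$ be the preimage of the two points $(0,\pm t_1,0,\dots,0)$, let $X_2$ be
that of $(\frac12,\pm t_2,0,\dots,0)$, and set $X=X_1\cup X_2$. The uniform
probability measures $\nu_1,\nu_2$ on $X_1,X_2$ have their spectra in $\Lambda$,
and
\[
\hat\nu_1(\pm a)=1,\quad\hat\nu_1(\pm b)=\sigma,\qquad
\hat\nu_2(\pm a)=-1,\quad\hat\nu_2(\pm b)=3\sigma .
\]

Equal weights correspond to $(\nu_1+\nu_2)/2$. By \eqref{alias} their matrix is
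$I+2\sigma(S+S^*)$, where $S$ shifts the frequencies by $b$ and discards those
that leave $\{-M,\dots,M\}^d$. As $S$ is a nonzero partial isometry with $S^2=0$,
we have $\|S+S^*\|=1$.

Now let $w=\rho\nu_1$ with $\rho=D/(D+4N_a)$. Then
\[
q_w(x)=2\rho N_a\big(2-\cos2\pi a\cdot x-\sigma^{-1}\cos2\pi b\cdot x\big).
\]
The bracket equals $2-1-1$ on $X_1$ and $2+1-3$ on $X_2$. By Lemma~\ref{kkt}, $w$
solves both versions of \eqref{frob}. The polynomial
$\sin\pi a\cdot x\in\Pol_L$ vanishes on $X_1$, so $T_L(w)$ is singular.
\end{proof}

\Remark For fixed $d$ and $\tau\to0$ we have $2\sigma=(2\sqrt2+o(1))\tau$, while
Proposition~\ref{safe} gives the lower bound $(2+o(1))\tau$. In particular, for
sets with $\eps_M(X)\le\eps$, small $\eps$ and large $M$, the fraction of the
levels $0,\dots,M$ that Frobenius weights can make singular has exact order
$\eps^{2/d}$. For $d=2$ and $L=M=64$ the set above has about two points per
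unknown, and its condition number without any weighting is below $1.05$.

\section{Periodic gaps in one variable}\label{s:gaps}

The previous construction needs two independent frequencies. In one variable we
use equally spaced gaps, each slightly longer than the Nyquist distance. Between
the gaps we offer \eqref{frob} whichever points it prefers, and we show that it
selects too few.

\begin{theorem}\label{gaps}
There are absolute constants $c,C,P_0>0$ with the following property. Let
$1\le L\le M$, and let $P\ge P_0$ be a divisor of $2L$ with $(N-2L)P^3\le cL$.
Then there is a sampling set $X\subset\Tor$ with $\eps_M(X)\le C/P$ for which
$T_L(w^+)$ is singular.
\end{theorem}

Taking $L=M=\lceil1/c\rceil P^3$ gives $\eps_M(X)\lesssim M^{-1/3}$.

\begin{proof}
Set $K=2L/P$ and $\delta=(N-2L)/K$, so that $0<\delta\le cP^{-2}\le1$. Let
$\gamma=1/(2P-2)$ and $\Gamma=\{t\in\Tor:|t|\ge\gamma\}$. For a measure $\nu\ge0$
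on $\Gamma$ let $e_j$ be the Fourier coefficients of $dt-\nu$, and put
\[
\mathcal E=\sum_{|j|\le P}(P-|j|+\delta)|e_j|^2,\qquad
q(t)=\sum_{|j|\le P}(P-|j|+\delta)e_je^{2\pi ijt}.
\]
We fix a measure $\nu$ that minimizes $\mathcal E$. It exists by weak
compactness, since $\mathcal E$ controls the total mass. As in Lemma~\ref{kkt},
$q\le0$ on $\Gamma$ and $q=0$ on $\supp\nu$. Hence $\int q\,dt=\mathcal E$. In
particular $e_0\ge0$, so $\nu$ has mass at most one and
$|\hat q(P)|\le\delta$.

{\em Step 1: $\mathcal E\asymp P^{-2}$.} Equal weights on the grid
$(l+\frac12)/(P+1)$, $0\le l\le P$, integrate $\Pol_P$ exactly. Only two grid
points lie outside $\Gamma$. We move them to $\pm\gamma$, a distance
$\Delta=1/(P^2-1)$, and call the resulting measure $\nu^*$. Its coefficients
$e_j$ are $O(P^{-2})$ for $|j|\le P$, whence $\mathcal E\lesssim P^{-2}$.

For the reverse inequality we use a test function of Chebyshev--Markov type. Let
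\[
g(t)=\frac{\cos\pi Pt}{\cos2\pi t-\cos(\pi/P)},\qquad g_\pm(t)=g(t)\sin\pi(t\pm\gamma).
\]
The frequencies of $g$ are $-P/2+1,\dots,P/2-1$. Thus $g$ is orthogonal to
$\cos\pi Pt$, which means $\int g^2\cos2\pi t\,dt=\cos(\pi/P)\|g\|^2$. Since $g$
is even, we obtain
\begin{align*}
-\int g_+g_-\,dt&=\tfrac12\big(\cos(\pi/P)-\cos2\pi\gamma\big)\|g\|^2\gtrsim P^{-3}\|g\|^2,\\
\|g_\pm\|^2&=\tfrac12\big(1-\cos(\pi/P)\cos2\pi\gamma\big)\|g\|^2\lesssim P^{-2}\|g\|^2 .
\end{align*}
The product $g_+g_-=\frac12g^2(\cos2\pi\gamma-\cos2\pi t)$ is nonnegative on
$\Gamma$. Both factors involve the same $P$ consecutive frequencies, and the
$P\times P$ matrix $(e_{j-l})$ has Frobenius norm at most $\sqrt{\mathcal E}$.
Therefore
\[
-\int g_+g_-\,dt\le\Big|\int g_+g_-\,(dt-d\nu)\Big|\le\sqrt{\mathcal E}\,\|g_+\|\,\|g_-\|,
\]
and $\mathcal E\gtrsim P^{-2}$ follows.

{\em Step 2: $\supp\nu$ has at most $P$ points.} Suppose not. The polynomial $q$
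is nonzero, so it has at most $2P$ zeros, and those in the interior of $\Gamma$
have even order. Thus $\supp\nu$ consists of $\pm\gamma$ and $P-1$ interior
points, and these account for all zeros of $q$. Let $p(z)=\sum_{l=0}^{P+1}p_lz^l$
be the monic polynomial with zeros $e^{2\pi it}$, $t\in\supp\nu$. Then
\begin{equation}\label{qp}
|q(t)|=|\hat q(P)|\,\frac{|p(z)|^2}{|z-e^{2\pi i\gamma}|\,|z-e^{-2\pi i\gamma}|},
\qquad z=e^{2\pi it}.
\end{equation}
All zeros of $p$ are unimodular, so $|p_0|=p_{P+1}=1$ and $|p_1|=|p_P|$. From
$\int p\bar z^j\,d\nu=0$ we get
\[
p_j=\sum_{l=0}^{P+1}e_{j-l}\,p_l,\qquad 2\le j\le P-1 .
\]
In this system $e_k$ occurs at most $P-|k|$ times. Hence
$\Sigma=\sum_{j=2}^{P-1}|p_j|$ satisfies
$\Sigma\le\sqrt{P\mathcal E}\,(2+2|p_1|+\Sigma)$. By Step~1,
$\sqrt{P\mathcal E}\le1/3$ if $P_0$ is large, and then $\Sigma\le1+|p_1|$. On
$|z|=1/4$ it follows that $|p(z)-p_1z|\le1+(1+|p_1|)/8$. Since $p$ has no zero
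inside this circle, Rouch\'e's theorem forces $|p_1|\le9$. Thus $|p|\le30$ on the
unit circle.

By Bernstein's inequality, dividing a polynomial of degree at most $P+1$ by
$z-\zeta$, where $\zeta$ is one of its unimodular zeros, multiplies its maximum
on the circle by at most $P+1$. So \eqref{qp} gives
$\|q\|_\infty\lesssim\delta P^2$, and then $\|q'\|_\infty\lesssim\delta P^3$.
Using the grid of Step~1 we find
\[
\mathcal E=\int q\,dt\le\int q\,d\nu^*+\frac{2\Delta}{P+1}\|q'\|_\infty
\lesssim\delta\le cP^{-2},
\]
because $\int q\,d\nu^*\le0$. This contradicts Step~1 if $c$ is small.

{\em Step 3: the sampling set.} Let $X$ be the preimage of
$\supp\nu\cup\supp\nu^*$ under $x\mapsto Kx$. Define $w$ and $w^*$ by dividing
each atom of $\nu$ and $\nu^*$ equally among its $K$ preimages. Since
$N=K(P+\delta)$ and $KP\le n<K(P+1)$, we have $q_w(x)=Kq(Kx)$. By
Lemma~\ref{kkt}, $w$ is a vector of Frobenius weights. It has at most $KP=2L$
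nonzero entries, so $T_L(w)$ is singular.

The measure $w^*$ arises from equal weights on a regular grid of $K(P+1)\ge N$
points by moving some of them a distance $\Delta/K$. We apply the Taylor series
argument of Duffin and Schaeffer \cite{DS}. For $f\in\Pol_M$ the grid norm of
$f^{(k)}$ equals $\|f^{(k)}\|\le(2\pi M)^k\|f\|$, and hence
\[
\big|\,\|f\|_{L^2(w^*)}-\|f\|\,\big|\le\big(e^{2\pi M\Delta/K}-1\big)\|f\|\lesssim\|f\|/P .
\]
Thus $\eps_M(X)\lesssim1/P$.
\end{proof}

\section{A logarithmic law for the lower levels}\label{s:log}

A multi-level algorithm may well stop below the degree for which the weights
were computed. We now ask what remains of the preconditioner at such levels.

\begin{theorem}\label{main}
Let $d=1$ and $0<\theta<1$. There are constants $c_\theta,C_\theta,\eps_\theta>0$
such that the following holds for $0<\eps<\eps_\theta$.
\begin{itemize}
\item[(a)] For every $M$, every $X$ with $\eps_M(X)\le\eps$ and every
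$L\le\theta M$,
\[
\cond T_L(w^+)\le1+\frac{C_\theta}{\sqrt{\log(1/\eps)}}.
\]
\item[(b)] There are $M$ and $X$ with $\eps_M(X)\le\eps$ such that, for
$L=\lfloor\theta M\rfloor$,
\[
\cond T_L(w^+)\ge1+\frac{c_\theta}{\sqrt{\log(1/\eps)}}.
\]
\end{itemize}
\end{theorem}

\subsection{The upper bound}

Comparing $w^+$ with the best weights on the whole circle gives only
$\|I-T_M(w^+)\|\le\eps\sqrt N$. We compare them near one point. The tool is the
logarithmic cutoff familiar from potential theory, where it shows that a point
has capacity zero.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Let $w^*$ attain $\eps_M(X)$ and put $\mu=w^*-w^+$. By Lemma~\ref{kkt}, $F*w^+=N$
on $\supp w^+$. By \eqref{ray}, $|q_{w^*}|\le\eps N$, so $F*w^*\le2N$ everywhere.
Both measures are nonnegative, and $F(x)\ge(2N/\pi)^2$ for $|x|\le1/(2N)$. Hence
\begin{equation}\label{mass}
|\mu|(B)\lesssim1/N\qquad\text{for every arc $B$ of length $1/N$.}
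\end{equation}
Fix $x_0\in\Tor$ and put $u(x)=1+N|x-x_0|$. Let $\rho$ be the image of $N|\mu|$
under $u$. By \eqref{mass}, $\rho$ has bounded mass on intervals of length one.

Let $\ell=\frac14\log(1/\eps)\ge1$. Define $\chi=\varphi(\log u)$, where $\varphi$
equals $1$ on $[0,\ell]$, vanishes on $[2\ell,\infty)$ and is linear in between.
We have $F*\mu=q_{w^+}-q_{w^*}$, and Lemma~\ref{kkt} gives
$\int\chi^2q_{w^+}\,d\mu\le0$. Therefore
\begin{equation}\label{loc}
\int\chi^2\,(F*\mu)\,d\mu\le\eps N\,|\mu|(\supp\chi)\lesssim\eps e^{2\ell}=\sqrt\eps .
\end{equation}
By \eqref{inner} and the symmetry of $F$,
\[
\|T_M(\chi\mu)\|_F^2=\int\chi^2\,(F*\mu)\,d\mu
-\frac12\iint F(x-y)\big(\chi(x)-\chi(y)\big)^2d\mu(x)\,d\mu(y).
\]
Since $F(x-y)\lesssim N^2(1+|u(x)-u(y)|)^{-2}$, the absolute value of the double
integral is at most a constant times
\[
\frac1{\ell^2}\int_{u\le e^{2\ell}}\int_{v\ge u}\frac{\log^2(v/u)}{(1+v-u)^2}\,d\rho(v)\,d\rho(u)
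\lesssim\frac1{\ell^2}\int_{u\le e^{2\ell}}\frac{d\rho(u)}u\lesssim\frac1\ell .
\]
Here we used $\sum_{k\ge1}k^{-2}\log^2(1+k/u)\lesssim1/u$ for $u\ge1$. Together
with \eqref{loc} this gives $\|T_M(\chi\mu)\|_F\lesssim\ell^{-1/2}$.

Put $j=N-2L\ge(1-\theta)N$, and consider the de la Vall\'ee Poussin kernel
\[
V(x)=\frac{\sin^2\pi Nx-\sin^22\pi Lx}{j\sin^2\pi x}=\sum_{|k|\le n}v_ke^{2\pi ikx},
\qquad v_k=\min(1,N_k/j).
\]
As $\sum v_k^2/N_k\le2N/j$, the Cauchy--Schwarz inequality yields
\[
|V*(\chi\mu)(x_0)|\le\sqrt{2N/j}\;\|T_M(\chi\mu)\|_F\lesssim_\theta\ell^{-1/2}.
\]
From $|V(x)|\le1/(4j|x|^2)$ we get
\[
|V*((1-\chi)\mu)(x_0)|\le\frac Nj\int_{u\ge e^\ell}\frac{d\rho(u)}{(u-1)^2}\lesssim_\theta e^{-\ell}.
\]
The point $x_0$ was arbitrary, so $\|V*\mu\|_\infty\lesssim_\theta\ell^{-1/2}$.
Because $v_k=1$ for $|k|\le2L$, we have $T_L(\mu)=T_L((V*\mu)\,dx)$. Thus
\[
\|I-T_L(w^+)\|\le\eps+\|V*\mu\|_\infty\lesssim_\theta\ell^{-1/2},
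\]
which implies (a) for small $\eps$.
\end{proof}

\subsection{Sampling sets with a prescribed residual}

For the lower bound we choose the residual polynomial first and sample at its
zeros. Part (i) of the next lemma adapts the classical construction of positive
quadrature rules on the circle from rational Carath\'eodory functions, see
\cite{JNT,Peh}.

We write $z=e^{2\pi ix}$ on the unit circle, and $\alpha$ denotes normalized area
measure on the unit disc. The conjugate function is
$\tilde g(x)=\mathrm{p.v.}\int g(y)\cot\pi(x-y)\,dy$. If $g$ has only positive
frequencies, the conjugate of $\re g$ is $\im g$. For $g\in\Pol_n$ we put
$g^\flat=\sum_k\hat g(k)z^k/N_k$, so that $F*g^\flat=g$.

\begin{lemma}\label{nodes}
Let $H$ be an algebraic polynomial without zeros in $|z|\le1$, and let $A$ be a
real trigonometric polynomial. Assume that $\deg H+\deg A<n$ and that
$|A|\le\eta|H|$ on the circle, where $\eta\le1/4$. On the circle put
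\[
G=z^n\overline H,\qquad f=\re G+A,\qquad X=\{x:f(x)=0\},
\]
and let $s=\hat A(0)/\int ff^\flat\,dx$. Then
\begin{equation}\label{energy}
\int ff^\flat\,dx=\frac12\int|H|^2d\alpha+\sum_k\frac{|\hat A(k)|^2}{N_k},
\end{equation}
and the following statements hold.
\begin{itemize}
\item[(i)] $X$ has $2n$ points and $\eps_M(X)\le4\eta$.
\item[(ii)] $I-T_M(w^\pm)=s\,T_M(f^\flat dx)$ and $q_{w^\pm}=sf$.
\item[(iii)] If $|\tilde A|+|s|\,|(ff^\flat)^\sim|\le|H|/2$ on the circle, then
$T_M(w^+)=T_M(w^\pm)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $H=\sum H_lz^l$. The spectra of $G$, $\overline G$ and $A$ are disjoint,
$N_{n-l}=l+1$, and $\int|H|^2d\alpha=\sum|H_l|^2/(l+1)$. This gives
\eqref{energy}.

(i) The polynomial $G=\sum\overline{H_l}z^{n-l}$ has all its $n$ zeros in the open
disc. Its argument on the circle is thus strictly increasing, with total increase
$2\pi n$. So $G$ is real at $2n$ points, with alternating signs, and $f$ has the
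sign of $G$ there. Consequently $f$ has exactly $2n$ zeros $x_j$, all simple, and
$f'(x_j)$ and $\im G(x_j)$ have opposite signs. The weights
\[
w_j^*=-\pi\im G(x_j)/f'(x_j)
\]
are therefore positive. The rational function
\[
\Psi=\frac{H-z^nG}{H+z^nG+2z^nA}
\]
equals $-i\im G/f$ on the circle. It is bounded at infinity and its poles are the
points $z_j=e^{2\pi ix_j}$. Since $(z_j+z)/(z_j-z)=i\cot\pi(x-x_j)$, comparison of
residues gives, for some real $b$ and $|z|<1$,
\[
\Psi=ib+\sum_jw_j^*\,\frac{z_j+z}{z_j-z}=ib+\widehat{w^*}(0)+2\sum_{k\ge1}\widehat{w^*}(k)z^k .
\]
Now $z^nG$ vanishes at the origin to an order greater than $n$. Hence $\Psi$ and
$\Psi_0=(1+2z^nA/H)^{-1}$ have the same Taylor coefficients up to order $n$. By
the maximum principle $\Psi_0$ is analytic in the closed disc, with
$|\Psi_0-1|\le2\eta/(1-2\eta)\le4\eta$. So $T_M(w^*)=T_M(\re\Psi_0\,dx)$ is within
$4\eta$ of $I$.

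(ii) The polynomials $\ell_j(x)=\pi f(x)\cot\pi(x-x_j)/f'(x_j)$ satisfy
$\ell_j(x_i)=\delta_{ij}$, and together with $f$ they form a basis of $\Pol_n$.
Define $w_j=\int\ell_j\,(1-sf^\flat)\,dx$. By the choice of $s$ we have
$\int f\,(1-sf^\flat)\,dx=0=\int f\,dw$. Thus $w$ and $(1-sf^\flat)\,dx$ agree on
all of $\Pol_n$. It follows that $q_w=sf$, which vanishes on $X$, and
Lemma~\ref{kkt} applies.

(iii) Since $\tilde f=\im G+\tilde A$, the definition of $w_j$ reads
\[
w_j=w_j^*\Big(1+\frac{\tilde A-s(ff^\flat)^\sim}{\im G}(x_j)\Big).
\]
On $X$ we have $|\im G|\ge\sqrt{1-\eta^2}\,|H|>|H|/2$. So $w$ is positive and
also solves the constrained problem.
\end{proof}

\subsection{An extremal sampling set}\label{ss:example}

The polynomial $H$ below has three parts. A peak at $z=1$ produces the error at
level $L$. A tail of size $1/|1-z|$ keeps the weights positive, and its
contribution to \eqref{energy} is the source of the logarithm. A train of narrow
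spikes allows $A$ to have mean of order one although $|A|/|H|$ is uniformly
small.

All three parts are made from the polynomials
\[
\Phi_k(z)=1+2\sum_{l=1}^{k-1}\Big(1-\frac lk\Big)z^l
=\frac{1+z}{1-z}-\frac{2z(1-z^k)}{k(1-z)^2}.
\]
On the circle
\[
\re\Phi_k=\frac{\sin^2\pi kx}{k\sin^2\pi x},\qquad
\im\Phi_k=\frac{k\sin2\pi x-\sin2\pi kx}{2k\sin^2\pi x}.
\]
With $\omega_k(z)=(|1-z|+1/k)^{-1}$ these formulas give
\begin{equation}\label{fejer}
\begin{gathered}
|\Phi_k|\lesssim\omega_k\quad(|z|\le1),\\
0\le\re\Phi_k\lesssim\omega_k^2/k,\qquad \omega_k\lesssim1+|\Phi_k|\quad(|z|=1).
\end{gathered}
\end{equation}
For the last estimate use the real part if $|x|\le1/(2k)$, and
$|\im\Phi_k|\ge\frac12|\cot\pi x|$ if $1/(2k)\le|x|\le1/4$.

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $P$ be an integer that is large in terms of $\theta$, and put
\[
K=P^5,\quad M=P^{10},\quad m=M-KP,\quad\lambda=\sqrt{\log M},\quad\beta=\lambda/M .
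\]
Let $\psi(z)=-(1-z)^2/(2z)$, which equals $1-\cos2\pi x$ on the circle. Define
the polynomials
\[
J=\Phi_m,\qquad R(z)=\Phi_P(z^K),\qquad S=\psi\,(R-1)+1-z ,
\]
and, for a parameter $0<t\le\lambda^2$,
\[
H=(1+J+S)(1+\beta J+S),\qquad A=t\,\psi^2\re R .
\]
The degrees of $S$ and $A$ are at most $KP$, so $\deg H+\deg A<n$. Moreover
\begin{equation}\label{Acoef}
\hat A(0)=\tfrac32t,\qquad\sum_k|\hat A(k)|\lesssim tP,\qquad
\sum_k|\hat A(k)|/N_k\lesssim tP/M .
\end{equation}
We write $\omega=\omega_m$.

{\em Step 1: Lemma~\ref{nodes} applies.} On the circle $\re S=\psi\re R\ge0$ and
$|S-\psi R|\le1$. Both factors of $H$ therefore have real part at least
$1+\re S\ge1$ in the closed disc, and $H$ has no zeros there. The factors differ
by $(1-\beta)J$, so the larger of their moduli is $\gtrsim1+|J|$, and hence also
$\gtrsim|S|$. By \eqref{fejer},
\begin{equation}\label{Hlow}
|H|\gtrsim(1+\re S)(1+|S|+\omega)\qquad(|z|=1).
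\end{equation}
We have $0\le A\le2t\re S$, and by \eqref{fejer} also
\[
A\lesssim t\psi^2(1+|R|)^2/P\lesssim t(1+|S|)^2/P .
\]
The geometric mean of these two bounds gives $A\lesssim tP^{-1/2}|H|$. So the
lemma applies and produces a set $X$ with
\begin{equation}\label{epsX}
\eps_M(X)\lesssim tP^{-1/2}.
\end{equation}

{\em Step 2: integrals of $H$.} In the disc $|R-1|\le P|z|^K$, so
$|S|\lesssim1+P|1-z|^2|z|^{K-1}$. Multiplying out and using $\omega\ge1/3$ and
$\omega|1-z|\le1$, we get
\begin{equation}\label{Hup}
|H|\lesssim\omega+\beta\omega^2+P^2|z|^{K-1}\qquad(|z|\le1).
\end{equation}
For $|\zeta|=1$ this yields
\begin{align}
\int_0^1|H(y\zeta)|\,dy&\lesssim\log m+\beta m+P^2/K\lesssim\lambda^2,\label{I1}\\
\int|H|^2d\alpha&\lesssim\log m+\beta^2m^2+P^4/K\lesssim\lambda^2,\label{I2}\\
\int\frac{|H(z)|^2}{|\zeta-z|}\,d\alpha(z)&\lesssim\lambda^2\omega(\zeta).\label{I3}
\end{align}
To verify \eqref{I3}, use \eqref{I2} on the region $|z-\zeta|\ge1/(2\omega(\zeta))$.
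On the rest of the disc $\omega(z)\le2\omega(\zeta)$, and the first two terms of
\eqref{Hup} contribute
$\lesssim\omega(\zeta)+\beta^2\omega(\zeta)^3\lesssim\lambda^2\omega(\zeta)$. The
third contributes
\[
\lesssim P^4\int_0^1y^{2K-1}\log\frac2{1-y}\,dy\lesssim\frac{P^4\log K}K\lesssim1 .
\]

{\em Step 3: the error at level $L$.} The polynomial $H-\beta J^2$ has degree at
most $M$. For $0\le k<M$ the coefficient $\hat G(k)=\overline{H_{n-k}}$ thus comes
from $\beta J^2$ alone. With $\kappa=k-2KP$ it vanishes for $\kappa\le0$, and
otherwise
\begin{equation}\label{Gk}
\hat G(k)=\beta\sum_{i=1}^{\kappa-1}\frac{4i(\kappa-i)}{m^2}=\frac{2\beta(\kappa^3-\kappa)}{3m^2}.
\end{equation}
These coefficients are nonnegative, and they are $\gtrsim\beta k^3/M^2$ for
$4KP\le k<M$. The range $M/2\le k<M$ shows that
$\int ff^\flat dx=\sum|\hat f(k)|^2/N_k\gtrsim\lambda^2$. The reverse inequality
follows from \eqref{energy}, \eqref{Acoef} and \eqref{I2}. Hence
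\begin{equation}\label{sval}
s\asymp t/\lambda^2 .
\end{equation}
Let $L=\lfloor\theta M\rfloor$ and $L_0=\lfloor\min(\theta,\frac14)M\rfloor$. By
Lemma~\ref{nodes}(ii), the Rayleigh quotient of $I-T_{L_0}(w^\pm)$ at the vector
$(1,\dots,1)$ is $s$ times
\[
\sum_{|k|\le2L_0}\Big(1-\frac{|k|}{2L_0+1}\Big)\frac{\hat f(k)}{N_k}.
\]
By \eqref{Gk} the part $\re G$ of $f$ contributes
$\gtrsim\beta L_0^4/M^3\gtrsim_\theta\lambda$ to this sum. By \eqref{Acoef} the
contribution of $A$ tends to zero as $P\to\infty$. Since $L_0\le L$, we conclude
that
\begin{equation}\label{defect}
\lambda_{\max}\big(I-T_L(w^\pm)\big)\gtrsim_\theta t/\lambda .
\end{equation}

{\em Step 4: positivity.} Now let $t\le1$. Put
\[
U(z)=\sum_l\frac{H_lz^l}{l+1}=\int_0^1H(yz)\,dy .
\]
Then $G^\flat=z^n\overline U$, and $|U|\lesssim\lambda^2$ on the circle by
\eqref{I1}. We have
\[
ff^\flat=\re\big(\tfrac12GG^\flat+GA^\flat+AG^\flat\big)+AA^\flat+\tfrac12\re(\overline HU).
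\]
The expression in the first bracket has only positive frequencies, because
$\deg H+\deg A<n$. The conjugate of its real part is thus bounded by its modulus,
which is $\lesssim\lambda^2|H|$. By \eqref{Acoef} the conjugate of $AA^\flat$ is
$O(P^2/M)$. The conjugate of $\re(\overline HU)$ equals $\im(2W-\overline HU)$,
where $W$ is the part of $\overline HU$ with nonnegative frequencies. Explicitly,
\[
W(\zeta)=\sum_{k,l\ge0}\frac{\overline{H_l}H_{l+k}}{l+k+1}\,\zeta^k
=\int\frac{|H(z)|^2}{1-\zeta\bar z}\,d\alpha(z).
\]
By \eqref{I3} and \eqref{Hlow}, $|W|\lesssim\lambda^2|H|$. Altogether
$|(ff^\flat)^\sim|\lesssim\lambda^2|H|$.

Next, $\psi^2(R-1)$ has only positive frequencies, so
$\tilde A=t\psi^2\im R+t(\psi^2)^\sim$ and $|\tilde A|\lesssim t(1+|S|)\lesssim t|H|$.
In view of \eqref{sval},
\[
|\tilde A|+s\,|(ff^\flat)^\sim|\lesssim t\,|H| .
\]
We fix $t$ to be a small absolute constant. Then $T_M(w^+)=T_M(w^\pm)$ by
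Lemma~\ref{nodes}(iii).

The diagonal entries of $T_L(w^+)$ equal $1-s\hat A(0)/N=1-O(1/M)$, so its
largest eigenvalue is at least this number. With \eqref{defect} we obtain
$\cond T_L(w^+)-1\gtrsim_\theta1/\lambda$. Given a small $\eps$, choose
$P=\lceil\eps^{-3}\rceil$. Then $\eps_M(X)\le\eps$ by \eqref{epsX}, and
$\lambda^2\asymp\log(1/\eps)$.
\end{proof}

\section{Weights of either sign}\label{s:signed}

Without the constraint $w\ge0$, problem \eqref{frob} reduces to a linear system.
This simplification has a price. Proposition~\ref{safe} becomes sharp in order
at level $M$ already in one variable, and the protection of the lower levels is
lost.

\begin{theorem}\label{signed}
Let $d=1$.
\begin{itemize}
\item[(a)] For every sufficiently large $M$ there is a set $X$ of $4M$ points
with $\eps_M(X)\lesssim M^{-1/2}$ for which $T_M(w^\pm)$ is singular.
\item[(b)] For every $0<\theta<1$ and $\eps>0$ there are $M$ and $X$ with
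$\eps_M(X)\le\eps$ for which $T_{\lfloor\theta M\rfloor}(w^\pm)$ is singular.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $k=\lfloor M/8\rfloor$, $y(x)=\frac12+\frac13\cos2\pi x$ and
\[
B=\sum_{k/2\le l\le k}\binom kl y^l(1-y)^{k-l}\in\Pol_k .
\]
Then $0<B\le1$ and $B\ge1/2$ for $|x|\le1/4$. By Hoeffding's inequality
$B\le e^{-ck}$ for $|x|\ge3/8$, with an absolute $c>0$. The Fej\'er--Riesz theorem
provides polynomials $h_1,h_2$ of degree at most $k$, without zeros in the closed
disc, such that on the circle
\[
|h_1|^2=B,\qquad|h_2|^2=1+k^{-1/2}\re\Phi_k .
\]
We apply Lemma~\ref{nodes} with $H=(h_1h_2)^2$ and $A=\eta|h_1h_2|^2=\eta|H|$,
where $0<\eta\le1/4$. The degrees add up to at most $6k<n$.

The Poisson kernel is at least $(1-|z|)/2$. Applying it to the harmonic function
$\log|h_1|$ gives $|h_1(z)|\le e^{-c'k(1-|z|)}$ with an absolute $c'>0$. The mean
of $|h_2|^4$ over the unit circle is bounded by an absolute constant, and hence so
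is its mean over every smaller concentric circle. It follows that
$\int|H|^2d\alpha\lesssim1/M$ and $\|A\|\lesssim1$. By \eqref{energy},
$\int ff^\flat dx\lesssim1/M$. Since $\hat A(0)\gtrsim\eta$, we get
$s\gtrsim\eta M$.

On the arc $|x|\le1/(2k)$ we have $|H|\gtrsim\sqrt M$. The polynomial $G$ has a
zero of order at least $n-4k$ at the origin and its other zeros in the disc, so
its argument increases by more than $2\pi$ along this arc. At some point of the
arc, therefore, $G>0$ and $f\ge|H|\gtrsim\sqrt M$. By \eqref{ray} and
Lemma~\ref{nodes}(ii),
\[
\lambda_{\max}\big(I-T_M(w^\pm)\big)\ge\frac sN\max f\gtrsim\eta\sqrt M .
\]
By Lemma~\ref{nodes}(ii) and \eqref{energy}, the left side depends continuously on
$\eta$ and tends to zero with $\eta$. It thus equals one for some
$\eta\lesssim M^{-1/2}$. Lemma~\ref{nodes}(i) completes the proof.

(b) Steps 1--3 of Section~\ref{ss:example} hold for all $0<t\le\lambda^2$. For
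large $P$, \eqref{epsX} gives $\eps_M(X)\le\eps$ throughout this range. The left
side of \eqref{defect} is continuous in $t$, tends to zero with $t$, and exceeds
one at $t=\lambda^2$. So it equals one for some $t$.
\end{proof}

\section{Miscellaneous remarks}

Insisting on strictly positive weights does not repair the examples of
Sections~\ref{s:line} and~\ref{s:gaps}. The projection inequality
\[
\|T_M(w)-T_M(w^+)\|_F^2\le\|I-T_M(w)\|_F^2-\|I-T_M(w^+)\|_F^2\qquad(w\ge0)
\]
shows that in these examples $\cond T_L(w)$ tends to infinity along every
minimizing sequence of positive weights for \eqref{frob}.

Our examples describe the worst case. They do not conflict with the experiments
in \cite{Str}, nor do they affect the algorithm there, which uses Voronoi
weights. If Frobenius weights are to be used in one variable,
Theorem~\ref{main}(a) suggests imposing $w\ge0$ and computing them at a degree
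larger, by a fixed factor, than any level that will be visited. The guarantee
requires $\eps_M(X)$ to be small at that larger degree. Theorem~\ref{gaps} shows
that $\eps_\theta$ must tend to zero as $\theta\to1$.

Two questions are left open. For nonnegative weights in one variable,
singularity of $T_M(w^+)$ requires $\eps_M(X)\gtrsim M^{-1/2}$, while our examples
reach only $O(M^{-1/3})$. We have not determined the correct exponent. Also, the
cutoff estimate behind Theorem~\ref{main}(a) is specific to one variable, and we
do not know whether the left side of \eqref{law} tends to zero with $\eps$ when
$d\ge2$.

\end{document}
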